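# Logarithmic Smoothed Complexity of Block Coordinate Descent with Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Lyu bounded by $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ the number of iterations that block coordinate descent with proximal regularization (BCD-PR) needs to reach an $\varepsilon$-stationary point of a smooth nonconvex objective under convex block constraints. We show that polynomial dependence on $\varepsilon$ is exceptional. For every such problem on a compact set, adding a random linear term makes the expected complexity $O(\log\varepsilon^{-1})$, even if the initialization is chosen after the perturbation is seen. The constant is explicit and depends on the dimension only through a geometric functional of the constraints. A lower bound shows that this functional is the correct one on cubes. No Kurdyka–Łojasiewicz property or higher smoothness is assumed, and the subproblems may be solved inexactly. We also bound the dimension of the set of slow perturbations and give an application to Wasserstein CP-dictionary learning.

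## 1. Introduction

Let $\Theta=\Theta^{(1)}\times\dots\times\Theta^{(m)}\subset\mathbb R^D$ be a product of convex sets, and let $f$ be smooth and possibly nonconvex. We look for stationary points of the problem $\min_{\theta\in\Theta}f(\theta)$. Iteration $n$ of BCD-PR visits the blocks $i=1,\dots,m$ in order and takes $\theta_n^{(i)}$ to be an exact or approximate minimizer over $\Theta^{(i)}$ of

$$g_n^{(i)}(y):=f\big(\theta_n^{(1)},\dots,\theta_n^{(i-1)},y,\theta_{n-1}^{(i+1)},\dots,\theta_{n-1}^{(m)}\big)+\frac{\tau_n^{(i)}}2\big\|y-\theta_{n-1}^{(i)}\big\|^2. \tag{1}$$

Throughout, $\varepsilon$ bounds the *square* of the stationarity measure. Kwon and Lyu (2023, Theorem 3.4) give the complexity $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ when the proximal coefficients exceed the smoothness constants and the subproblem errors are summable. Lyu and Li (2025) treat general majorizing surrogates. Bounds of order $\varepsilon^{-1}$ are known for related cyclic methods (Birgin and Martínez, 2022; Cai et al., 2023; Yang, 2026), and along a fixed run such bounds improve to $o(\varepsilon^{-1})$ (Gratton et al., 2024). For first-order methods the exponent is optimal in the worst case (Carmon et al., 2020).

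Linear rates are known under an error bound (Luo and Tseng, 1993) or a Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$ (Attouch et al., 2010; Xu and Yin, 2013). Nondegeneracy conditions of this kind hold for almost every linear perturbation in several problem classes (Spingarn and Rockafellar, 1979; Drusvyatskiy and Lewis, 2011; Drusvyatskiy et al., 2016). Those genericity results are qualitative. They do not bound the rate constant or the time spent before the linear regime begins.

**Contribution.** We study BCD-PR on all the objectives $f_v:=f-\langle v,\cdot\rangle$, $v\in\mathbb R^D$. The case $v=0$ is the problem of Kwon and Lyu. Stated for exact updates, the results are as follows.

- For random $v$, the expected complexity from the worst initialization is $O(\log\varepsilon^{-1})$, with an explicit constant.
- For Gaussian $v$ on cubes, a lower bound has the same form, up to absolute constants and a factor $m$.
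- The complexity is $O(\varepsilon^{-1})$ for every $v$, and $O(\varepsilon^{-\alpha})$ outside a set of Hausdorff dimension at most $D-2\alpha$.

The upper bounds allow proximal coefficients below the smoothness constant. They extend to subproblem errors that merely tend to zero, at the cost of waiting until the errors are of order $\varepsilon$.

The logarithmic bounds concern the perturbed objective. We do not lower the worst-case exponent for a prescribed $v$. This is a smoothed analysis in the sense of Spielman and Teng (2004). Related analyses include Kelner and Nikolova (2007) for low-rank quasi-concave minimization, Anagnostides and Sandholm (2024) for zero-sum games, and Cortild and Cartis (2026), who use singular-value estimates for Gaussian matrices.

The main new tool is Proposition A.4, a bound on the expected number of separated near-stationary values that is uniform in the scale. Counting near-critical values goes back to Yomdin (1983), and the change of variables in the proof is that of Minty (1962).

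**Application to Wasserstein CP-dictionary learning.** Section 4 gives a logarithmic bound for the model of Kwon and Lyu with a random linear penalty and loading matrices bounded away from zero.

## 2. Preliminaries

Let $\mathcal N_\Theta(\theta)$ be the normal cone of $\Theta$ at $\theta$, and put $A(\theta):=\nabla f(\theta)+\mathcal N_\Theta(\theta)$. We use the stationarity measure of Kwon and Lyu,

$$S_v(\theta):=\Big[-\inf_{y\in\Theta\setminus\{\theta\}}\Big\langle\nabla f_v(\theta),\frac{y-\theta}{\|y-\theta\|}\Big\rangle\Big]_+=\operatorname{dist}\big(v,A(\theta)\big).$$

The equality follows from Moreau's cone decomposition. The function $S_v$ is lower semicontinuous. A point is *stationary* if $S_v=0$ there, and *$\varepsilon$-stationary* if $S_v^2\le\varepsilon$.

From now on (1) is applied to $f_v$. The *optimality gap* of iteration $n$ is

$$\Delta_n:=\max_{i}\Big(g_n^{(i)}(\theta_n^{(i)})-\inf_{\Theta^{(i)}}g_n^{(i)}\Big).$$

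For a lower semicontinuous probability density $p$ on $\mathbb R^D$ and a compact set $K$, define

$$\mathcal Z_p(K):=\int_{\mathbb R^D}\sup_{y\in K}p(u-y)\,du .$$

This is the Shtarkov integral of information theory. For Gaussian $p$ it is a rescaled Wills functional; see Mourtada (2023). In particular, if $p$ is the $N(0,\sigma^2I)$ density and $K$ is convex, Lemma D.1 gives

$$\mathcal Z_p(K)\le e^{w(K)/\sigma},\qquad w(K):=\mathbb E\sup_{y\in K}\langle\xi,y\rangle,\quad \xi\sim N(0,I). \tag{2}$$

## 3. Statement of the results

**Assumption 3.1.** The function $f$ is continuously differentiable near $\Theta$, and $\nabla f$ is $L$-Lipschitz on $\Theta$ for some $L>0$.

**Assumption 3.2.** Each $\Theta^{(i)}$ is compact and convex, and $R:=\operatorname{diam}\Theta>0$.

**Assumption 3.3.** We have $0<\tau_-\le\tau_n^{(i)}\le\tau_+$ and $\Delta_n\le\delta_n$, where $(\delta_n)$ is a fixed nonincreasing sequence tending to zero.

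Kwon and Lyu require $\nabla f$ to be Lipschitz in each block, which implies Assumption 3.1 by the triangle inequality. Their initialization-free constants involve $\sup_\Theta f$, which under their hypotheses is finite only for compact $\Theta$.

Set

$$B:=L+\tau_+,\qquad \kappa:=\frac{mB^2}{\tau_-},\qquad \varepsilon_0:=25mB^2R^2,\qquad n_\varepsilon:=\#\Big\{n\ge1:\delta_n>\frac{\varepsilon}{128m\kappa}\Big\}.$$

Then $n_\varepsilon=0$ for exact updates, and $n_\varepsilon=O(\log\varepsilon^{-1})$ for geometrically decaying gaps. The nonsummable choice $\delta_n=1/n$ gives $n_\varepsilon=O(\varepsilon^{-1})$.

A *run* is any sequence of iterates allowed by Assumption 3.3. Its initialization, coefficients and errors may all depend on $v$. At iteration $n$ we report

$$\hat\theta_n:=\begin{cases}\theta_n&\text{if }\Delta_n=0,\\ \Pi_\Theta\big(\theta_n-B^{-1}\nabla f_v(\theta_n)\big)&\text{otherwise,}\end{cases}$$

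where $\Pi_\Theta$ is the Euclidean projection. The run itself is unchanged.

Some such correction is necessary, also in the inexact statement of Kwon and Lyu. For $f(\theta)=\theta$ on $[0,1]$ with $\tau=1$, the iterates $\theta_n=2^{-n}$ have $\Delta_n\le2^{-n}$, yet $S_0(\theta_n)=1$ for all $n$.

The *iteration complexity* is

$$N_\varepsilon(v):=\sup_{\text{runs}}\ \inf\{n\ge1:S_v(\hat\theta_n)^2\le\varepsilon\}.$$

All bounds on its expectation are proved through Borel majorants or minorants.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold. Choose $\rho\in(0,B]$ such that $f+\frac\rho2\|\cdot\|^2$ is convex on $\Theta$; the value $\rho=L$ always qualifies. In (ii) and (iii), let $v$ have a lower semicontinuous density $p$, and put*

$$\Gamma:=\frac{\kappa}{\rho}\,\mathcal Z_p(3\rho\,\Theta).$$

*The following hold with $C=6000$.*

**(i)** *(Convergence of the iterates) For Lebesgue-almost every $v$ there is $q\in(0,1)$ such that every run converges to a stationary point $\theta^*$ of $f_v$, and*

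$$\|\theta_n-\theta^*\|^2+S_v(\hat\theta_n)^2=O\big(q^n+\delta_{\lfloor n/2\rfloor}\big).$$

*The implied constant may depend on the run.*

**(ii)** *(Rate of convergence) Fix $n\ge1$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every run satisfies*

$$\min_{1\le k\le n}S_v(\hat\theta_k)^2\le\max\Big\{\varepsilon_0\exp\Big(1-\frac{\eta n}{2C\Gamma}\Big),\ 128m\kappa\,\delta_{\lceil n/2\rceil}\Big\}.$$

**(iii)** *(Expected iteration complexity) For $0<\varepsilon<\varepsilon_0$,*

$$\mathbb E\,N_\varepsilon(v)\le n_\varepsilon+C\,\Gamma\Big(1+\log\frac{\varepsilon_0}{\varepsilon}\Big).$$

**(iv)** *(Individual objectives) For every $v$ and $0<\varepsilon<\varepsilon_0$,*

$$N_\varepsilon(v)\le n_\varepsilon+\frac{C\kappa}{\rho}\Big(\frac{\rho^2R^2}{\varepsilon}+1+\log\frac{\varepsilon_0}{\varepsilon}\Big).$$

*For $0<\alpha\le D/2$, we have $N_\varepsilon(v)\le n_\varepsilon+O(\varepsilon^{-\alpha})$ outside a set of zero $(D-2\alpha)$-dimensional Hausdorff measure. For almost every $v$, we have $N_\varepsilon(v)\le n_\varepsilon+O(\log\varepsilon^{-1})$. These two implied constants depend on $v$.*

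Part (i) follows the classical route from genericity to an error bound, and the order $\varepsilon^{-1}$ in (iv) is the known one. The main claims are (ii), (iii) and the size of the exceptional sets in (iv).

For summable gaps, the conclusions of Kwon and Lyu are recovered for every $v$, without the logarithms. Indeed, Proposition A.1 shows that all limit points are then stationary and that

$$\min_{k\le n}S_v(\hat\theta_k)^2\le\frac{32\kappa}{n}\Big(f_v(\theta_0)-\min_\Theta f_v+2m\sum_{k\le n}\Delta_k\Big).$$

For Gaussian perturbations the constant can be expressed through the Gaussian width.

**Corollary 3.5.** *Let Assumptions 3.1–3.3 hold, let $v\sim N(0,\sigma^2I)$, and put $\Gamma_0:=e^3\kappa\,(B^{-1}+w(\Theta)/\sigma)$. Parts (ii) and (iii) hold with $\Gamma$ replaced by*

**(a)** *$\Gamma_0\exp(3\rho_0w(\Theta)/\sigma)$, if $f+\frac{\rho_0}2\|\cdot\|^2$ is convex on $\Theta$ for some $\rho_0\in[0,L]$;*

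**(b)** *$\Gamma_0(4+2\rho_0R/\sigma)^k$, if $f+\frac{\rho_0}2\|P\,\cdot\|^2$ is convex on $\Theta$ for some $\rho_0\ge0$ and some orthogonal projection $P$ of rank $k$.*

Thus the coefficient of $\log\varepsilon^{-1}$ is polynomial in the problem parameters when the negative curvature is $O(\sigma/w(\Theta))$, or is confined to a subspace of fixed dimension. In general, exponential growth cannot be avoided.

**Theorem 3.6.** *Let $\Theta=[0,1]^D$ with any partition of the coordinates into blocks, let $v\sim N(0,\sigma^2I)$, and let $\sigma/D\le\rho<\tau$. There is a $C^\infty$ function $f$, with $\rho$-Lipschitz gradient on $\Theta$, for which exact BCD-PR with constant coefficient $\tau$ satisfies*

$$\liminf_{\varepsilon\to0}\frac{\mathbb E\,N_\varepsilon(v)}{\log\varepsilon^{-1}}\ \ge\ \frac{\tau}{25\rho}\,\mathcal Z_p\Big(\frac\rho8\,\Theta\Big).$$

In this setting $\kappa\le4m\tau$, so Theorem 3.4(iii) bounds the corresponding upper limit by $4Cm\frac\tau\rho\mathcal Z_p(3\rho\Theta)$.

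## 4. Application to Wasserstein CP-dictionary learning

Let $X_1,\dots,X_N$ be probability tensors of size $I_1\times\dots\times I_d$. The model of Kwon and Lyu minimizes

$$f_{\rm WCP}(U^{(1)},\dots,U^{(d)},\Lambda)=\sum_{j=1}^NW_\gamma\Big(X_j,\ \sum_{l=1}^r\Lambda_{lj}\bigotimes_{k=1}^dU^{(k)}[:,l]\Big),$$

where all columns of $U^{(k)}\in\mathbb R^{I_k\times r}$ and $\Lambda\in\mathbb R^{r\times N}$ are probability vectors. Here $\gamma>0$, and $W_\gamma(X,Y)$ is the minimum of $\langle M,T\rangle+\gamma\langle T,\log T\rangle$ over couplings $T$ of $X$ and $Y$, for a fixed cost $M$.

If $X$ is a point mass, $W_\gamma(X,Y)$ is a linear function plus $\gamma\langle Y,\log Y\rangle$, so its gradient is unbounded. We therefore require all entries of the $U^{(k)}$ to be at least $\beta$, where $0<\beta<1/\max_kI_k$. Let $\Theta$ be the resulting feasible set.

**Theorem 4.1.** *The function $f_{\rm WCP}$ satisfies Assumption 3.1 on $\Theta$ for some $L$. Let $v$ have independent coordinates with density $e^{-|t|/\sigma}/(2\sigma)$. Then BCD-PR for $f_{\rm WCP}-\langle v,\cdot\rangle$ with $\tau_n^{(i)}=2L$ and gaps as in Assumption 3.3 satisfies, for $0<\varepsilon<\varepsilon_0$,*

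$$\mathbb E\,N_\varepsilon(v)\le n_\varepsilon+5C(d+1)\,e^{3L(dr+N)/\sigma}\Big(1+\log\frac{\varepsilon_0}\varepsilon\Big).$$

*Proof.* Fix $X$, discard its zero entries, and let $Y>0$. Couplings have the form $X\otimes Y+Z$, where $Z$ has zero marginals. The optimal coupling is positive, because $X\otimes Y>0$ and $t\log t$ has slope $-\infty$ at $0$. The Hessian in $Z$ is positive definite there. By the implicit function theorem, $W_\gamma(X,\cdot)$ is $C^\infty$ on positive probability tensors.

On $\Theta$, all entries of the reconstructions are at least $\beta^d$. Hence $f_{\rm WCP}$, composed with the projection onto the affine hull of $\Theta$, is $C^\infty$ near $\Theta$.

Apply Theorem 3.4(iii) with $\rho=L$ and $m=d+1$, so that $\kappa/\rho=9(d+1)/2$. Every $y\in\Theta$ has $\|y\|_1=dr+N$. Therefore $p(u-3Ly)\le p(u)e^{3L(dr+N)/\sigma}$, which bounds $\mathcal Z_p(3L\Theta)$. ∎

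## 5. Conclusion

With only a Lipschitz gradient and compact convex blocks, the complexity of BCD-PR averaged over linear perturbations is logarithmic in the accuracy. Its coefficient is controlled by $\mathcal Z_p$, and this is sharp on cubes in the sense of Theorem 3.6. The lower bound uses an initialization that depends on the perturbation. We do not know whether a smaller coefficient holds for a fixed initialization.

## References

- Anagnostides, I. and Sandholm, T. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. *NeurIPS*, 2024.
- Attouch, H., Bolte, J., Redont, P. and Soubeyran, A. Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* 35, 2010.
- Birgin, E. G. and Martínez, J. M. Block coordinate descent for smooth nonconvex constrained minimization. *Comput. Optim. Appl.* 83, 2022.
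- Cai, X., Song, C., Wright, S. J. and Diakonikolas, J. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. *ICML*, 2023.
- Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- Cortild, D. and Cartis, C. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
- Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.
- Drusvyatskiy, D. and Lewis, A. S. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139, 2011.
- Gratton, S., Sim, C.-K. and Toint, Ph. L. Refining asymptotic complexity bounds for nonconvex optimization methods. arXiv:2408.09124, 2024.
- Hadwiger, H. Das Wills'sche Funktional. *Monatsh. Math.* 79, 1975.
- Kelner, J. A. and Nikolova, E. On the hardness and smoothed complexity of quasi-concave minimization. *FOCS*, 2007.
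- Kwon, D. and Lyu, H. Complexity of block coordinate descent with proximal regularization and applications to Wasserstein CP-dictionary learning. *ICML*, 2023.
- Luo, Z.-Q. and Tseng, P. Error bounds and convergence analysis of feasible descent methods. *Ann. Oper. Res.* 46, 1993.
- Lyu, H. and Li, Y. Block majorization-minimization with diminishing radius for constrained nonsmooth nonconvex optimization. *SIAM J. Optim.* 35, 2025.
- Mattila, P. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.
- McMullen, P. Inequalities between intrinsic volumes. *Monatsh. Math.* 111, 1991.
- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
- Spingarn, J. E. and Rockafellar, R. T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.
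- Xu, Y. and Yin, W. A block coordinate descent method for regularized multiconvex optimization. *SIAM J. Imaging Sci.* 6, 2013.
- Yang, W. Generalized geometry block proximal linearized method for multiblock nonconvex and nonsmooth optimization. arXiv:2609.39301, 2026.
- Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

## Appendix A. Proof of Theorem 3.4

Assumptions 3.1–3.3 are in force. For a run on $f_v$, write

$$F_n:=f_v(\theta_n),\qquad d_n:=\theta_n-\theta_{n-1},\qquad s_n^2:=16mB\big(\Delta_n+B\|d_n\|^2\big).$$

**Proposition A.1** (Sufficient decrease). *For every $n\ge1$,*

$$F_{n-1}-F_n\ge\frac{s_n^2}{32\kappa}-2m\Delta_n, \tag{3}$$

$$S_v(\hat\theta_n)\le s_n,\qquad\|\hat\theta_n-\theta_n\|\le \frac{s_n}B,\qquad0\le F_n-f_v(\hat\theta_n)\le \frac{s_n^2}B. \tag{4}$$

*Proof.* Summing $g_n^{(i)}(\theta_n^{(i)})\le g_n^{(i)}(\theta_{n-1}^{(i)})+\Delta_n$ over $i$ gives $F_{n-1}-F_n\ge\frac{\tau_-}2\|d_n\|^2-m\Delta_n$. Since $\frac{s_n^2}{32\kappa}=\frac{\tau_-}2\|d_n\|^2+\frac{\tau_-}{2B}\Delta_n$, we obtain (3).

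Let $\zeta$ be the vector with blocks $\nabla g_n^{(i)}(\theta_n^{(i)})$. Each block differs from the corresponding block of $\nabla f_v(\theta_n)$ by at most $B\|d_n\|$. Hence

$$\|\zeta-\nabla f_v(\theta_n)\|\le\sqrt m\,B\|d_n\|\le s_n.$$

If $\Delta_n=0$, then $-\zeta\in\mathcal N_\Theta(\theta_n)$ and (4) follows.

Otherwise put $z:=\hat\theta_n-\theta_n$ and $E:=s_n^2/(16B)$. Each $g_n^{(i)}$ is $B$-smooth, so the definition of $\Delta_n$ gives $-m\Delta_n\le\langle\zeta,z\rangle+\frac B2\|z\|^2$. The projection gives $-\nabla f_v(\theta_n)-Bz\in\mathcal N_\Theta(\hat\theta_n)$. Therefore

$$B\|z\|^2\le-\langle\nabla f_v(\theta_n),z\rangle\le m\Delta_n+\sqrt m\,B\|d_n\|\|z\|+\tfrac B2\|z\|^2\le E+\tfrac{3B}4\|z\|^2 .$$

Thus $B\|z\|^2\le4E$ and $-\langle\nabla f_v(\theta_n),z\rangle\le4E$. The normal-cone inclusion gives $S_v(\hat\theta_n)\le2B\|z\|\le s_n$. Finally, $L$-smoothness gives $0\le F_n-f_v(\hat\theta_n)\le6E$. ∎

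For $\lambda>0$, call $y_1,\dots,y_T\in\Theta$ a *$\lambda$-chain* if

$$S_v(y_i)\le\lambda\quad(1\le i\le T),\qquad f_v(y_i)-f_v(y_{i+1})\ge\frac{3\lambda^2}{2\rho}\quad(1\le i<T).$$

Let $P_v(\lambda)$ be the largest length of a $\lambda$-chain. It is finite because $f_v$ is bounded, and at least $1$ because $f_v$ has a minimizer. Put $\lambda_j:=2^{-j}\sqrt{\varepsilon_0}$.

**Proposition A.2** (From iterations to chains). *For every $\rho\in(0,B]$, every $v$ and every $\varepsilon>0$,*

$$N_\varepsilon(v)\le n_\varepsilon+1+641\,\frac\kappa\rho\sum_{j\ge0:\ \lambda_j^2>\varepsilon}P_v(\lambda_j).$$

*Proof.* Fix a run. Let $J$ be the set of $n>n_\varepsilon$ such that $s_k^2>\varepsilon$ for all $k\in(n_\varepsilon,n]$. By (4), it suffices to bound $|J|$.

For $n\in J$ we have $\Delta_n\le\varepsilon/(128m\kappa)$, so (3) gives

$$F_{n-1}-F_n\ge s_n^2/(64\kappa). \tag{5}$$

Since $\kappa\ge B$, we also have $16mB\Delta_n\le s_n^2/8$. Hence $s_n^2\le\frac87\cdot16mB^2R^2<\varepsilon_0$. So each $n\in J$ satisfies $\lambda_j/2<s_n\le\lambda_j$ for some $j\ge0$ with $\lambda_j^2>\varepsilon$.

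Fix $\lambda=\lambda_j$, and let $n_1<n_2<\cdots$ be the indices at this scale. Put $t:=\lceil640\kappa/\rho\rceil\le641\kappa/\rho$. By (4), (5) and $\rho\le B$,

$$f_v(\hat\theta_{n_k})-f_v(\hat\theta_{n_{k+t}})\ge\frac{t\lambda^2}{256\kappa}-\frac{\lambda^2}B\ge\frac{3\lambda^2}{2\rho}.$$

Thus $\hat\theta_{n_1},\hat\theta_{n_{1+t}},\hat\theta_{n_{1+2t}},\dots$ is a $\lambda$-chain, and there are at most $tP_v(\lambda)$ indices at this scale. ∎

In the rest of this appendix, $f+\frac\rho2\|\cdot\|^2$ is convex on $\Theta$. For $x,y\in\Theta$, $a\in A(x)$ and $b\in A(y)$, this gives

$$f(y)\ge f(x)+\langle a,y-x\rangle-\tfrac\rho2\|y-x\|^2,\qquad\langle a-b,x-y\rangle\ge-\rho\|x-y\|^2. \tag{6}$$

**Proposition A.3** (Chains spread out). *If $S_v(x),S_v(y)\le\lambda$, then*

$$|f_v(x)-f_v(y)|\le\frac{\lambda^2}{2\rho}+\rho\|x-y\|^2. \tag{7}$$

*Every $\lambda$-chain satisfies $\rho\|y_i-y_j\|\ge\lambda\sqrt{|i-j|}$. In particular, $P_v(\lambda)\le1+\rho^2R^2/\lambda^2$.*

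*Proof.* Applying (6) in both directions gives $|f_v(x)-f_v(y)|\le\lambda\|x-y\|+\frac\rho2\|x-y\|^2$. Young's inequality yields (7). For $i\ne j$ it follows that $\rho^2\|y_i-y_j\|^2\ge(\frac32|i-j|-\frac12)\lambda^2\ge|i-j|\lambda^2$. ∎

We now parametrize the graph of $A$. For $u\in\mathbb R^D$, let

$$x(u):=\operatorname*{arg\,min}_{y\in\Theta}\Big(f(y)+\frac{3\rho}2\|y\|^2-\langle u,y\rangle\Big),\qquad a(u):=u-3\rho\,x(u).$$

The minimized function is strongly convex, and its optimality condition says that $a(u)\in A(x(u))$. Conversely, if $b\in A(y)$, then $u=b+3\rho y$ has $x(u)=y$ and $a(u)=b$. By (6),

$$\langle u-u',x(u)-x(u')\rangle\ge2\rho\|x(u)-x(u')\|^2,$$

so $x$ and $a$ are Lipschitz. Neither map depends on $v$.

Let $\varphi_\lambda$ be the $N(0,\lambda^2I)$ density, and define

$$h_\lambda(v):=\int_{\mathbb R^D}\varphi_\lambda\big(a(u)-v\big)\,du .$$

**Proposition A.4** (Counting near-stationary values). *For all $v$ and $\lambda>0$, we have $P_v(\lambda)\le9h_\lambda(v)$. If $v$ has density $p$, then $\mathbb E\,h_\lambda(v)\le\mathcal Z_p(3\rho\Theta)$.*

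*Proof.* Let $S_v(y)\le\lambda$, and choose $b\in A(y)$ with $\|b-v\|\le\lambda$. For $u\in\mathbb R^D$ put $e:=x(u)-y$. By (6), $\langle a(u)-v,e\rangle\ge-\rho\|e\|^2-\lambda\|e\|$. Hence

$$\begin{aligned}\|u-v-3\rho y\|^2&=\|a(u)-v+3\rho e\|^2\\&\ge\|a(u)-v\|^2+3\rho^2\|e\|^2-6\rho\lambda\|e\|\\&\ge\|a(u)-v\|^2-3\lambda^2 .\end{aligned}$$

Apply this to the points of a $\lambda$-chain $y_1,\dots,y_T$, and put $z_i:=v+3\rho y_i$. We obtain

$$h_\lambda(v)\ge e^{-3/2}\int\max_i\varphi_\lambda(u-z_i)\,du=e^{-3/2}\sum_{i=1}^T\mathbb P(z_i+\lambda\xi\in V_i),$$

where $\xi\sim N(0,I)$ and $V_i$ is the Voronoi cell of $z_i$.

By Proposition A.3, $\|z_i-z_j\|\ge3\lambda\sqrt{|i-j|}$. So $z_i+\lambda\xi$ is at least as close to $z_j$ as to $z_i$ with probability at most

$$\mathbb P\big(\xi_1\ge\tfrac32\sqrt{|i-j|}\big)\le\tfrac12e^{-9|i-j|/8}.$$

The sum over $j\ne i$ is at most $\sum_{k\ge1}e^{-9k/8}<\frac12$. Each cell therefore has probability at least $\frac12$, and $T\le2e^{3/2}h_\lambda(v)\le9h_\lambda(v)$.

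For the mean, Tonelli's theorem and the substitution $z=a(u)-v$ give

$$\mathbb E\,h_\lambda(v)=\int\varphi_\lambda(z)\int p\big(u-z-3\rho\,x(u)\big)\,du\,dz .$$

Since $x(u)\in\Theta$, the inner integral is at most $\mathcal Z_p(3\rho\Theta)$ for every $z$. ∎

**Proposition A.5** (Generic error bound). *For almost every $v$, the set $\Sigma_v$ of stationary points of $f_v$ is finite, and there is $K_v<\infty$ with $\operatorname{dist}(y,\Sigma_v)\le K_vS_v(y)$ for all $y\in\Theta$.*

*Proof.* By Lemma D.2, for almost every $v$ the map $a$ has an invertible derivative at each point of $a^{-1}(v)$. This set is then discrete. It is compact because $u-a(u)$ is bounded, so it is finite. It is nonempty because $\Sigma_v=x(a^{-1}(v))$ contains a minimizer of $f_v$.

The ratio $\operatorname{dist}(u,a^{-1}(v))/\|a(u)-v\|$ is bounded near $a^{-1}(v)$ by invertibility of the derivatives. It is continuous elsewhere and tends to $1$ at infinity, so it is bounded. Given $y$, take $u=b+3\rho y$, where $b\in A(y)$ is nearest to $v$, and use that $x$ is Lipschitz. ∎

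**Proof of Theorem 3.4.** We begin with **(i)**. Fix $v$ as in Proposition A.5. By (4) and (7), there are a constant $K$ independent of the run and points $y_n\in\Sigma_v$ such that

$$\|\theta_n-y_n\|\le Ks_n,\qquad|F_n-f_v(y_n)|\le Ks_n^2. \tag{8}$$

Then (3) gives a constant $c\in(0,1)$ with

$$F_{n-1}-F_n\ge c\,|F_n-f_v(y_n)|-2m\delta_n. \tag{9}$$

Suppose $\liminf F_n<\limsup F_n$. Choose $t_1<t_2$ strictly between them such that $[t_1,t_2]$ avoids the finite set $f_v(\Sigma_v)$. For large $n$, (9) shows that $F_n-F_{n-1}<t_2-t_1$, and that $F_n\in[t_1,t_2]$ forces $F_{n-1}>F_n$. So once $F_n$ is below $t_1$ at a large index, it stays there. This is a contradiction.

Hence $F_n$ converges. By (3), $s_n\to0$, and so $d_n\to0$. Since $\Sigma_v$ is finite, (8) shows that $y_n$ is eventually a constant $\theta^*$ and that $\theta_n\to\theta^*$.

Put $e_n:=F_n-f_v(\theta^*)$. For large $n$, (9) gives $(1\pm c)e_n\le e_{n-1}+2m\delta_n$ with either sign. Iterating the plus sign from index $\lceil n/2\rceil$ gives

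$$e_n\le O\big((1+c)^{-n/2}+\delta_{\lceil n/2\rceil}\big).$$

Iterating the minus sign forward from $n$ gives $e_n\ge-2m\delta_n/c$. By (3),

$$s_n^2\le32\kappa\,(e_{n-1}-e_n+2m\delta_n)=O\big(q^n+\delta_{\lfloor n/2\rfloor}\big),\qquad q:=(1+c)^{-1/2}.$$

Together with (4) and (8), this proves (i).

Next we prove **(iii)**. For $\varepsilon<\varepsilon_0$, the sum in Proposition A.2 is at least $1$ and has at most $1+\log(\varepsilon_0/\varepsilon)$ terms. By Proposition A.4,

$$N_\varepsilon(v)-n_\varepsilon\le642\,\frac\kappa\rho\sum_{\lambda_j^2>\varepsilon}P_v(\lambda_j)\le Y_\varepsilon(v):=C\,\frac\kappa\rho\sum_{\lambda_j^2>\varepsilon}h_{\lambda_j}(v), \tag{10}$$

and $\mathbb E\,Y_\varepsilon\le C\Gamma(1+\log(\varepsilon_0/\varepsilon))$.

For **(ii)**, let $\varepsilon$ be the right-hand side of the claimed bound. Then $n_\varepsilon\le\lceil n/2\rceil-1$. If $\varepsilon\ge\varepsilon_0$, Proposition A.2 gives $N_\varepsilon(v)\le n$ for every $v$. Otherwise $\mathbb E\,Y_\varepsilon\le\eta n/2$. By Markov's inequality, with probability at least $1-\eta$ we have $Y_\varepsilon\le n/2$, and hence $N_\varepsilon(v)\le n$.

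The first claim of **(iv)** follows by inserting $P_v(\lambda)\le1+\rho^2R^2/\lambda^2$ into (10). For the others, let $\nu$ be the image of Lebesgue measure under $a$, and let $\mathbb B(v,t)$ denote a closed ball. Since $u-a(u)$ is bounded, $\nu(\mathbb B(v,t))=O((1+t)^D)$.

Fix $\alpha\in[0,D/2]$. By Lemma D.3, for $v$ outside a set of zero $(D-2\alpha)$-dimensional Hausdorff measure there is $K'_v$ with

$$\nu(\mathbb B(v,t))\le K'_v\,(t^{D-2\alpha}+t^D)\qquad\text{for all }t>0 .$$

For such $v$ and $\lambda\le\lambda_0$,

$$h_\lambda(v)\le\lambda^{-D}\sum_{k\ge0}e^{-k^2/2}\,\nu\big(\mathbb B(v,(k+1)\lambda)\big)=O(\lambda^{-2\alpha}).$$

Now (10) gives $O(\varepsilon^{-\alpha})$ for $\alpha>0$ and $O(\log\varepsilon^{-1})$ for $\alpha=0$. ∎

## Appendix B. Proof of Corollary 3.5

Put $w:=w(\Theta)$ and $\rho_1:=\min\{B,\sigma/w\}$, so that $e^3\kappa/\rho_1\le\Gamma_0$. Part (a) follows from Theorem 3.4 with $\rho=\max\{\rho_0,\rho_1\}$ and from (2).

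For (b), take $\rho=\rho_1$ in Proposition A.2, which uses no convexity of $f$. Let $H:=\rho I+\rho_0P$ and $T:=(H/\rho)^{1/2}\succeq I$. In the variable $\tilde\theta=T\theta$, the function $f+\frac\rho2\|\tilde\theta\|^2$ is convex, and the perturbation becomes $T^{-1}v$. Objective values are unchanged. The stationarity measure does not increase, since $A(\theta)$ is replaced by $T^{-1}A(\theta)$. Thus chains remain chains.

Apply Proposition A.4 in the new variable and change variables back in the integral. This gives $\mathbb E\,P_v(\lambda)\le9\mathcal Z_p(3H\Theta)$. The proofs of (ii) and (iii) therefore apply with $\Gamma=(\kappa/\rho)\mathcal Z_p(3H\Theta)$.

The set $3H\Theta$ lies in the orthogonal product of $3\rho(I-P)\Theta$ and a $k$-dimensional cube of side $3(\rho+\rho_0)R$. Jensen's inequality gives $w((I-P)\Theta)\le w$, and comparison with a segment gives $R\le\sqrt{2\pi}\,w$. By Lemma D.1,

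$$\mathcal Z_p(3H\Theta)\le e^3\Big(1+\frac{3(\rho+\rho_0)R}{\sqrt{2\pi}\,\sigma}\Big)^k\le e^3\Big(4+\frac{2\rho_0R}\sigma\Big)^k. \qquad∎$$

## Appendix C. Proof of Theorem 3.6

We construct many flat valleys with different slopes. The algorithm is slow whenever the perturbation nearly cancels the slope of one of them.

Let $\ell:=\lceil\sigma/\rho\rceil\le D$ and $k:=D-\ell$. Write $\theta=(x,y)\in[0,1]^\ell\times[0,1]^k$ and $v=(v',v'')$ accordingly.

*The valleys.* Put $J:=\lceil\rho/\sigma\rceil$ and $\omega:=\rho/(4\pi J)\le\sigma/(4\pi)$. Choose $\psi$ with $\psi'(z)=\omega\sin(2\pi Jz)$, so that $|\psi''|\le\rho/2$. Consider the disjoint intervals

$$I_t:=[0,1]\cap\Big[\frac{t-1/4}J,\frac{t+1/4}J\Big],\qquad t=0,\dots,J .$$

The function $\psi(z)-\zeta z$ on $[0,1]$ has a stationary point in $I_0$ if $\zeta\le\omega$, in $I_J$ if $\zeta\ge-\omega$, and in every $I_t$ if $|\zeta|\le\omega$. For $\zeta\sim N(0,\sigma^2)$, the density is at least $0.39/\sigma$ on $[-\omega,\omega]$. So the expected number of intervals containing a stationary point is at least

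$$1+J\,\mathbb P(|\zeta|\le\omega)\ge1+\frac{\rho}{20\sigma}=:\mu .$$

For $\mathbf t\in\{0,\dots,J\}^k$, let $Q_{\mathbf t}:=\prod_jI_{t_j}$. Let $G_{\mathbf t}$ be the event that $Q_{\mathbf t}$ contains a stationary point of $\sum_j\psi(y_j)-\langle v'',y\rangle$ over $[0,1]^k$. By independence, $\sum_{\mathbf t}\mathbb P(G_{\mathbf t})\ge\mu^k$. If $k=0$, there is a single index and its event is certain.

The boxes $Q_{\mathbf t}$ are compact and disjoint. Choose a smooth function $b(y)$ that equals a constant $b_{\mathbf t}$ near each $Q_{\mathbf t}$, with distinct constants for distinct boxes. Define

$$f(x,y):=\sum_{j=1}^k\psi(y_j)+b(y)\sum_{i=1}^\ell x_i .$$

After multiplying $b$ by a small positive number, $\nabla f$ is $\rho$-Lipschitz on $\Theta$ and all $|b_{\mathbf t}|\le\sigma/2$.

*The slow runs.* On $G_{\mathbf t}$, start from $x=(\frac12,\dots,\frac12)$ and a stationary $y\in Q_{\mathbf t}$. The subproblems are strongly convex because $\tau>\rho$. Their first-order conditions are met by leaving $y$ fixed and replacing each $x_i$ of the current block by

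$$\Pi_{[0,1]}\big(x_i+(v'_i-b_{\mathbf t})/\tau\big).$$

This is therefore the exact update. The coordinate $x_i$ stays interior for all $n<\tau/(2|v'_i-b_{\mathbf t}|)$, and during this time $S_v(\theta_n)\ge|v'_i-b_{\mathbf t}|$. Hence

$$N_\varepsilon(v)\ge\frac{\tau}{2|v'_i-b_{\mathbf t}|}\qquad\text{on }G_{\mathbf t}\cap\{|v'_i-b_{\mathbf t}|>\sqrt\varepsilon\}. \tag{11}$$

*Averaging.* Choose $r\in(0,\sigma/2)$ so small that the intervals $[b_{\mathbf t}-r,b_{\mathbf t}+r]$ are disjoint and their union $U$ satisfies $\mathbb P(v'_1\in U)\le1/(2\ell)$. The events

$$G_{\mathbf t}\cap\{\sqrt\varepsilon<|v'_i-b_{\mathbf t}|<r\}\cap\{v'_{i'}\notin U\text{ for all }i'\ne i\},$$

indexed by $(i,\mathbf t)$, are pairwise disjoint. The three conditions in each are independent, and the last has probability at least $\frac12$. The density of $v'_i$ is at least $1/(5\sigma)$ on $U$. For $\varepsilon<r^2$, (11) gives

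$$\mathbb E\,N_\varepsilon(v)\ge\ell\,\mu^k\cdot\frac12\cdot2\int_{\sqrt\varepsilon}^r\frac\tau{2z}\,\frac{dz}{5\sigma}=\frac{\tau\ell\mu^{D-\ell}}{10\sigma}\log\frac r{\sqrt\varepsilon}.$$

If $\rho\le\sigma$, then $\sigma/\rho\le\ell\le2\sigma/\rho$, so $\ell\mu^{-\ell}/\sigma\ge e^{-1/10}/\rho$. If $\rho>\sigma$, then $\ell=1$ and $\ell\mu^{-\ell}/\sigma\ge1/(1.05\rho)$. In both cases the lower limit in the theorem is at least $\tau\mu^D/(25\rho)$.

Finally, $8\sqrt{2\pi}>20$, so Lemma D.1 gives $\mu^D\ge\mathcal Z_p(\rho\Theta/8)$. ∎

## Appendix D. Auxiliary lemmas

**Lemma D.1.** *Let $p$ denote the $N(0,\sigma^2I)$ density in the relevant dimension. Then $\mathcal Z_p$ is monotone, invariant under rigid motions, and multiplicative over orthogonal products. An interval of length $t$ has $\mathcal Z_p=1+t/(\sqrt{2\pi}\sigma)$. Every nonempty compact convex set satisfies (2).*

*Proof.* All claims except (2) follow from

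$$\mathcal Z_p(K)=(2\pi\sigma^2)^{-D/2}\int e^{-\operatorname{dist}(u,K)^2/(2\sigma^2)}du .$$

For a compact convex set $K'$ with intrinsic volumes $V_j(K')$, the formula of Hadwiger (1975) and the inequality of McMullen (1991) state that

$$\int e^{-\pi\operatorname{dist}(u,K')^2}du=\sum_jV_j(K')\le e^{V_1(K')},\qquad\text{where }V_1(K')=\sqrt{2\pi}\,w(K').$$

Take $K'=K/(\sqrt{2\pi}\sigma)$. ∎

**Lemma D.2.** *If $a:\mathbb R^D\to\mathbb R^D$ is Lipschitz, then for almost every $v$ it has an invertible derivative at every point of $a^{-1}(v)$.*

*Proof.* The points of nondifferentiability form a null set by Rademacher's theorem, and the Lipschitz image of this set is null. The image of the set where the Jacobian vanishes is null by the area formula. ∎

**Lemma D.3.** *Let $\nu$ be a locally finite Borel measure on $\mathbb R^D$, and let $s\ge0$. The set of $v$ with $\limsup_{t\to0}t^{-s}\nu(\mathbb B(v,t))=\infty$ has zero $s$-dimensional Hausdorff measure.*

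*Proof.* For $s=0$ the set is empty. For $s>0$, apply the upper density theorem (Mattila, 1995, Theorem 6.9) to its bounded subsets. ∎
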